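# The Bias of Nearest Neighbor Entropy Estimation on Markov Chains: A Spectral Lower Bound and a Trace Formula

Claude

*Autonomous unpublished manuscript*

**Abstract**—Young and Dunson bounded the bias of the Kozachenko–Leonenko entropy estimator under a ψ-type mixing condition, and applied the bound formally to an exponentially mixing Markov chain. We show that exponential mixing alone yields no rate, and that the singular values of the transition operator govern the worst case. Fix the number of neighbors $k$, and let $\Delta_N$ be the shift in the mean of the estimator caused by dependence. Take any bounded density with finite mean that is continuous and positive on some open set, and any positive sequence $s_j\downarrow0$ bounded by one. We construct a reversible, uniformly ergodic chain with this invariant density, whose centered transition operator has singular values at most $s_j$, and for which
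$$\Delta_N\le -c\Big(\frac1N\sum_{j\le N}s_j+\sum_{j>N}\frac{s_j^k}{j}\Big)$$
for all large $N$. For densities bounded above and below on a convex body, we prove a matching upper bound, up to an additive $O(N^{-1}\log N)$, for geometrically β-mixing chains with maximal correlation below one. If the density is log-concave and the centered operator is trace class with norm below one, then $N\Delta_N\to-\sum_j\lambda_j/(1-\lambda_j)$, where the $\lambda_j$ are its eigenvalues. This covers the Gaussian chain simulated by Young and Dunson, which violates their mixing condition.

**Index Terms**—Entropy estimation, lower bounds, Markov chains, nearest neighbors, singular values

## I. Introduction

The differential entropy of a density $f$ on $\mathbb R^d$ is $H(f)=-\int f\log f$. Given observations $X_0,\dots,X_N$ with common density $f$, let $\rho_i$ be the distance from $X_i$ to the $k$th closest of the other $N$ points. The Kozachenko–Leonenko estimator [1] is
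$$\hat H_{N+1}=\frac1{N+1}\sum_{i=0}^N\log\frac{N\nu_d\rho_i^d}{e^{\Psi(k)}},\tag{1}$$
where $\nu_d$ is the volume of the unit ball and $\Psi$ is the digamma function.

For independent and identically distributed (*iid*) data, bias expansions for (1) are given in [2], [3], and worst-case rates in [4], [5]. Less is known for time series. Young and Dunson [6] assume a Hölder condition, a moment condition and a ψ-type mixing condition. They obtain a polynomial bound on the bias which, as they note, is no better than $N^{-1/(d+1)}$. Gao, Hou and Lin [7] bound the moments of neighbor distances from a fixed point under geometric strong mixing, for $k\gtrsim\log N$, and point out that this does not imply consistency of (1).

The simulations in [6] use a Gaussian Markov chain. Because the chain mixes exponentially fast, the mixing exponent is formally set to infinity there. This raises the question of how far the theory extends to exponentially mixing chains. It has long been known that neighbors in time can pass for neighbors in space [8], but we know of no sharp bound on the resulting bias of (1).

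We determine this bias in terms of the spectrum of the chain. The main result is a lower bound, valid for the smooth densities of [6] and many others, which shows that no rate holds for all uniformly ergodic chains. We then prove upper bounds that match it, and compute the exact constant for trace-class chains with log-concave densities.

The exact formula has classical relatives. Diagonal values of lagged joint densities enter the variance of kernel density estimators [9]. The ratios $(1+\lambda_j)/(1-\lambda_j)$ enter chi-squared statistics of finite reversible chains [10]. Our method perturbs the transition operator on a small set, as in the theory of rare events [11]. Here the set is centered at one of the observations, and the error must be integrated over all scales.

Section II gives the notation and assumptions. Section III states the theorems and derives them from a series of lemmas, which are proved in the Appendix. Section IV treats the Gaussian chain.

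## II. Theory

### A. Mathematical Formulation, Definitions, and Notation

The integers $k,d\ge1$ and a norm $\|\cdot\|$ on $\mathbb R^d$ are fixed. We write $B(x,r)$ for the open ball and $\mu(dx)=f(x)dx$. The process $(X_i)$ is a stationary Markov chain with invariant law $\mu$ and kernel $P$. Its centered kernel is
$$Q(x,dy)=P(x,dy)-\mu(dy),$$
so that $Q^l=P^l-\mu$. These kernels act on $L^2(\mu)$, and the reversed chain has the adjoint kernel $P^*$.

The singular values of an operator $T$ are
$$s_j(T)=\inf\{\|T-T'\|_{\rm op}:\operatorname{rank}T'<j\}.$$
In particular, $s_1(Q)=\|Q\|_{\rm op}$ is the maximal correlation of $X_0$ and $X_1$. We call $T$ trace class if $\sum_js_j(T)<\infty$. We use the following standard facts [12], [13]:

- $s_j(T_1T_2)\le\|T_1\|_{\rm op}\,s_j(T_2)$.
- $|\operatorname{tr}(T_1T_2)|\le\sum_js_j(T_1)s_j(T_2)$ (von Neumann).
- The trace of a trace-class operator is the sum of its eigenvalues (Lidskii).

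The β-mixing coefficients are $\beta(l)=\int d_{TV}(P^l(x,\cdot),\mu)\,\mu(dx)$. They are the same for the reversed chain.

Let $\hat H^\circ_{N+1}$ denote (1) computed from an *iid* sample from $f$, and set
$$\Delta_N=E\hat H_{N+1}-E\hat H^\circ_{N+1}.$$
The bias of (1) is the *iid* bias plus $\Delta_N$. The letters $C,c$ denote positive constants that do not depend on $N$ and may change from line to line.

### B. Assumptions

- **B1 (Density)** $f$ is bounded, $\int\|x\|f(x)dx<\infty$, and $f$ is continuous and positive on some nonempty open set.
- **B2 (Mixing)** $\|Q\|_{\rm op}\le\lambda$ and $\beta(l)\le M\lambda^l$ for all $l\ge1$, where $\lambda\in[1/2,1)$ and $M\ge1$ are fixed.
- **B3 (Spectrum)** $s_j(Q)\le s_j$ for all $j$, where $(s_j)$ is a fixed nonincreasing sequence in $(0,1]$ tending to zero.

The Hölder and moment conditions of [6] imply (B1) whenever the support of $f$ has nonempty interior. If $f$ is bounded with finite mean, then $E\hat H^\circ_{N+1}$ is finite and $\Delta_N\in[-\infty,\infty)$.

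A chain with $P(x,\cdot)\ge\mu/2$ for every $x$ satisfies (B2), and is within $2^{-l}$ of $\mu$ in total variation after $l$ steps from any start. The mixing condition of [6] asks for something else: it forces $P(x,dy)/\mu(dy)$ to be bounded.

## III. Main results: the bias caused by dependence

Define
$$R_N=\frac1N\sum_{j\le N}s_j+\sum_{j>N}\frac{s_j^k}{j}\in(0,\infty].$$

**Theorem 1.** *Let $f$ satisfy (B1), and let $(s_j)$ be as in (B3). There is a reversible chain with invariant density $f$ that has a transition density, satisfies $P(x,\cdot)\ge\mu/2$ for all $x$, satisfies (B3), and has*
$$\Delta_N\le-cR_N\quad\text{for all large }N.$$
*In particular, $E\hat H_{N+1}=-\infty$ for all large $N$ if $\sum_js_j^k/j=\infty$.*

**Theorem 2.** *Suppose the chain satisfies (B2) and (B3). The following hold for all large $N$, with constants and thresholds that depend on the chain only through $f$, $\lambda$, $M$ and $(s_j)$.*

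*(i) If $f$ lies between two positive constants on a convex body and vanishes outside it, then*
$$|\Delta_N|\le C\big(R_N+N^{-1}\log N\big).$$

*(ii) If $f$ satisfies (B1) and $s_j=O(j^{-\theta})$ with $0<\theta\le1$, then $|\Delta_N|\le CN^{-\theta}\log^4N$.*

**Theorem 3.** *Let $f=\varphi f_0$, where $f_0$ is a log-concave density and $\varphi$ is continuous and lies between two positive constants on the support of $f_0$. Suppose $Q$ is trace class and $\|Q\|_{\rm op}\le\lambda<1$. Then*
$$\lim_{N\to\infty}N\Delta_N=-\sum_{l\ge1}\operatorname{tr}Q^l=-\sum_j\frac{\lambda_j}{1-\lambda_j},\tag{2}$$
*where the $\lambda_j$ are the eigenvalues of $Q$, with algebraic multiplicity. Moreover $|\Delta_N|\le C/N$ for $N\ge k$, where $C$ depends on the chain only through $f$, $\lambda$ and an upper bound on $\sum_js_j(Q)$.*

**Corollary 1.** *Let $f$ be continuous and positive on a compact convex body and zero outside it. Take suprema over all chains with invariant density $f$ that satisfy (B2) and (B3). Then $\sup|\Delta_N|\to0$ if and only if $\sum_js_j^k/j<\infty$. If either $\sum_{j\le N}s_j\ge c\log N$ for all $N$, or $\sum_js_j<\infty$, then*
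$$\sup|\Delta_N|\asymp R_N,\qquad \sup\big|E\hat H_{N+1}-H(f)\big|\asymp\big|E\hat H^\circ_{N+1}-H(f)\big|+R_N .$$

The corollary follows from the three theorems, because the class contains both the *iid* sequence and the chain of Theorem 1.

Several consequences deserve mention.

- Since $R_N\ge s_N$, no rate holds for all uniformly ergodic chains, even when $f$ is Gaussian.
- For $s_j=j^{-\theta}$ and any $f$ satisfying (B1), the worst-case $|\Delta_N|$ is $N^{-\min(\theta,1)}$ up to logarithmic factors. The exponent does not depend on $d$.
- For $k=1$, the condition $\sum s_j/j<\infty$ defines the Matsaev ideal of operators [13]. Using more neighbors weakens the condition. For $s_j=(\log(j+2))^{-b}$, it holds exactly when $kb>1$.
- The limit (2) does not depend on $k$ or on the norm.

Our bounds in the setting of Corollary 1 can differ by up to a factor $\log N$ when $\sum_{j\le N}s_j$ diverges but is not bounded below by a multiple of $\log N$. We do not close this gap.

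### A. Integral formulation of the bias

As in [2], [6], we integrate over radii. For $B=B(x,r)$ and $p=\mu(B)$, put
$$W_i=\sum_{j\ne i}\mathbf 1_B(X_j),\qquad D_i(x,r)=\Pr(W_i<k\mid X_i=x)-\Pr(\operatorname{Bin}(N,p)<k).$$
When we do not condition on $X_i$, the ball in $W_i$ is centered at $X_i$. With $\bar D_i(r)=\int D_i(x,r)\mu(dx)$, we have
$$\Delta_N=\frac d{N+1}\sum_{i=0}^N\int_0^\infty\bar D_i(r)\frac{dr}r.\tag{3}$$
The distance $\rho_i$ is at most $\|X_i\|$ plus the largest norm of any $k$ other observations. Markov's inequality therefore gives
$$\int|D_i(x,r)|\,\mu(dx)\le C/r.\tag{4}$$

We study $W_i$ through its generating function. For complex $z$ with $|z|=1/2$, set $w=1-z$ and $\alpha=1-wp$. Let $V$ be multiplication by $1-w\mathbf 1_B$, and define
$$u_n=(PV)^n1,\quad a_n=\int u_n\,d\mu,\quad g_l=(QV)^{l-1}Q\mathbf 1_B,\quad\gamma_l=\int_Bg_l\,d\mu.$$
Then $u_n(x)$ is the generating function of the number of visits to $B$ in the $n$ steps after $x$, and $a_n$ is its stationary version. Write $u_n^*$ for the analogue of $u_n$ for the reversed chain.

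Let $\Lambda[\phi]$ be the sum of the first $k$ Taylor coefficients of $\phi(z)$ at zero. By Cauchy's formula, $|\Lambda[\phi]|$ is at most $2^k$ times the average of $|\phi|$ over $|z|=1/2$. The Markov property gives
$$D_i(x,r)=\Lambda\big[u_{N-i}(x)u_i^*(x)-\alpha^N\big].\tag{5}$$
With $F(t)=\Pr(\operatorname{Pois}(t)<k)$, we also have
$$\Lambda[we^{-wt}]=-F'(t),\qquad\Lambda[w^2e^{-wt}]=F''(t).\tag{6}$$

**Lemma 1.** *Let $\|Q\|_{\rm op}\le\lambda<1$ and $\kappa=3(1-\lambda^2)/8$. Then $\lambda e^\kappa<1$, and $|a_n|,|\alpha|^n\le e^{-\kappa np}$. Furthermore,*
$$u_n=a_n-w\sum_{l=1}^na_{n-l}g_l,\qquad a_n-\alpha^n=w^2\sum_{l=1}^{n-1}\gamma_l\sum_{m=0}^{n-1-l}\alpha^{n-1-l-m}a_m.\tag{7}$$
*With $\zeta(B)=\sum_{l\ge1}e^{\kappa l}\|\mathbf 1_BQ^l\mathbf 1_B\|_{\rm op}$, where $\mathbf 1_B$ acts by multiplication,*
$$|a_n-\alpha^n|\le Cne^{-\kappa np}\sum_{l\ge1}e^{\kappa l}|\gamma_l|\le Cnp\,e^{-\kappa np}\zeta(B).\tag{8}$$

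### B. A chain with large bias

Let $\epsilon\in(0,1/2]$, to be fixed in Lemma 4. Translations and dilations do not change $\Delta_N$. By (B1) we may therefore assume, for some constant $f_*>0$, that $|f/f_*-1|\le\epsilon$ at all points within distance 2 of the cube $\mathbb I=[0,1)^d$. Then $f_*\le2$.

For $m\ge0$, let $h_m(x,y)=2^{md}$ if $x$ and $y$ lie in the same dyadic subcube of $\mathbb I$ of side $2^{-m}$, and let $h_m(x,y)=0$ otherwise. Put
$$\sigma_m=s_{2^{md}},\qquad\pi_m=\sigma_m-\sigma_{m+1},\qquad h=\sum_{m\ge1}\pi_m(h_m-h_0).$$
For $0<\delta\le1/8$, define
$$P(x,dy)=\mu(dy)+\frac{\delta f_*^2}{f(x)}h(x,y)\,dy,\tag{9}$$
where the second term is zero for $x\notin\mathbb I$. Thus the chain occasionally stays inside a dyadic cube of random size.

The relevant scale function is
$$\xi(\tau)=\sum_{m\ge1}\pi_m\min(1,2^{md}\tau).$$
It is nondecreasing, and $\xi(\tau)/\tau$ is nonincreasing. In this subsection we set
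$$t=Nf_*\nu_dr^d,\qquad\xi_N=\xi\big(1/(Nf_*)\big).$$
Here and in the proofs of Lemmas 2–5, constants do not depend on $\delta$ unless this is indicated. The constants $C_0,c_0$ depend only on $d$, $k$ and the norm. For every $y$ and every ball $B$ of radius $r$,
$$\int_B|h(y,y')|\,dy'\le C_0\xi(r^d),\qquad\xi(r^d)\le C_0(1+t)\xi_N.\tag{10}$$

**Lemma 2.** *The kernel (9) is reversible for $\mu$, satisfies $P(x,\cdot)\ge\mu/2$, and satisfies (B3). Also $\xi_N\ge cN^{-1}\sum_{j\le N}s_j$.*

The next two lemmas treat balls that are neither very small nor very large. Note that $g_1$ and $\gamma_1$ do not depend on $z$.

**Lemma 3.** *For small $\delta$, $r\le1$ and $0<i<N$,*
$$\big|D_i(x,r)-2g_1(x)F'(Np)-N\gamma_1F''(Np)\big|\le Ce^{-ct}\delta(\delta+r^d)\xi(r^d).$$
*For $i\in\{0,N\}$, we have $|D_i(x,r)|\le Ce^{-ct}\xi(r^d)$.*

The two leading terms compete. Returns to $B$ near time $i$ shorten $\rho_i$, while clustering of the other points tends to lengthen it. The next lemma shows that the first effect is stronger.

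**Lemma 4.** *Let $\mathcal L(r)=\int[2g_1(x)F'(Np)+N\gamma_1F''(Np)]\mu(dx)$. There is a choice of $\epsilon$, depending only on $d$, $k$ and the norm, such that for each $\delta\le1/8$ and all large $N$,*
$$\int_{\{t\ge\delta^2,\ r\le1\}}\mathcal L(r)\frac{dt}t\le-c\delta\xi_N.$$

**Lemma 5.** *For small $\delta$, large $N$ and $t\le\delta^2$,*
$$\bar D_i(r)\le Ct\xi_N-c\delta^k\,s^k_{\lceil CN/t\rceil}\mathbf 1\{i\le N-k\}.$$
*For $r>1$, we have $|\bar D_i(r)|\le Ce^{-cN}$.*

### C. Proof of Theorem 1

We split (3) into three ranges, noting that $dt/t$ is $d$ times $dr/r$.

The range $r>1$ contributes $o(1/N)=o(\xi_N)$, by Lemma 5 and (4).

By Lemmas 3 and 4 and (10), the range $t\ge\delta^2$, $r\le1$ contributes at most
$$\big(-c\delta+C\delta^2\log(1/\delta)+o(1)\big)\xi_N.$$

By Lemma 5 and the substitution $u=CN/t$, the range $t\le\delta^2$ contributes at most
$$C\delta^2\xi_N-c_\delta\sum_{j>C_\delta N}\frac{s_j^k}j,$$
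where $c_\delta>0$ and $C_\delta\ge1$ depend on $\delta$.

Fix $\delta$ so small that the term $-c\delta$ dominates. By Lemma 2, for large $N$,
$$\Delta_N\le-c\Big(\frac1N\sum_{j\le N}s_j+\sum_{j>C_\delta N}\frac{s_j^k}j\Big).$$
The terms of $R_N$ with $N<j\le C_\delta N$ sum to at most $C_\delta s_N\le C_\delta N^{-1}\sum_{j\le N}s_j$. Hence $\Delta_N\le-cR_N$. ∎

### D. Bounds on returns to small balls

For an integer $L\ge1$, let $W_i^L$ count only those terms of $W_i$ with $|j-i|>L$. Put $W_i'=W_i-W_i^L$.

**Lemma 6.** *Assume (B2), and fix $r>0$.*

*(a) For every Borel set $A$,*
$$\int_A\big|\Pr(W_i^L<k\mid X_i=x)-\Pr(\operatorname{Bin}(N,p)<k)\big|\,d\mu\le2\beta(L)+C\int_Ae^{-\kappa(N-2L)p}\big(Np\,\zeta(B)+Lp\big)\,d\mu.$$

*(b) Let $\mathcal E$ be an event determined by the $X_j$ with $|j-i|\le L$, on which $p_-\le\mu(B(X_i,r))\le p_+$. If $4L\le N$, then*
$$\Pr(\mathcal E,W_i^{2L}<k)\le2^ke^{-\kappa(N-4L)p_-}\Pr(\mathcal E)+2\beta(L).$$
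*For every $L$, $\Pr(\mathcal E,W_i^{2L}\ge1)\le Np_+\Pr(\mathcal E)+2\beta(L)$.*

*(c) If every ball of radius $r$ has mass at most $p_+$, then $\Pr(W_i^L>W_i^{2L})\le2Lp_++2\beta(L)$.*

The singular values enter through the averages
$$\eta_q(\tau)=\tau\int_0^{1/\tau}s_{\lceil u\rceil}^q\,du.$$
The function $\eta_q$ is nondecreasing, and $\eta_q(\tau)/\tau$ is nonincreasing. By Fubini's theorem,
$$\eta_1(1/N)\le R_N,\qquad\int_0^{1/N}\eta_k(\tau)\frac{d\tau}\tau=\int_0^\infty s^k_{\lceil u\rceil}\min\Big(\frac1N,\frac1u\Big)du\le2R_N.\tag{11}$$

**Lemma 7.** *In the setting of Theorem 2(i), let $r$ be at most the diameter of the convex body, and let $\tau=r^d$. Then, for $q\in\{1,k\}$,*
$$\int\zeta(B(x,r))\,\mu(dx)\le C\eta_1(\tau),\qquad\Pr(W_i'\ge q)\le C\big((L\tau)^q+\eta_q(\tau)\big).$$

**Lemma 8.** *In the setting of Theorem 2(ii), let $r>0$, $0<\tau\le1/2$ and $A=\{x:\mu(B(x,r))\le\tau\}$. Then, for every $l\neq0$,*
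$$\int_A\zeta(B(x,r))\,\mu(dx)+\Pr\big(X_0\in A,\ \|X_l-X_0\|<r\big)\le C\tau^\theta\log(1/\tau).$$

### E. Proof of Theorem 2

For a given $\tau$, take $L=\lceil C\log(N+1/\tau)\rceil$, with $C$ so large that $\beta(L)\le M(N+1/\tau)^{-2}$. We use the identity
$$\Pr(W_i<k)=\Pr(W_i^L<k)-\Pr(W_i^L<k\le W_i).$$
Lemma 6(a) compares the first term on the right with the binomial probability.

(i) For $r$ larger than the diameter of the body, $\bar D_i(r)=0$. For smaller $r$, put $\tau=r^d$ and $t=N\tau$. By convexity, $p\asymp\tau$ uniformly for $x$ in the body.

Suppose $t\le1$. Then $L\tau\le C$, and
$$\{W_i^L<k\le W_i\}\subset\{W_i'\ge k\}\cup\{W_i^L>W_i^{2L}\}\cup\{W_i'\ge1,\ W_i^{2L}\ge1\}.$$
Lemmas 6 and 7 give
$$|\bar D_i(r)|\le C\big(\eta_k(\tau)+t\eta_1(\tau)+L\tau\big).$$
By (11), the integral of this bound against $d\tau/\tau$ over $\tau\le1/N$ is at most $C(R_N+N^{-1}\log N)$.

Suppose $t>1$. Then $L\le N/8$ for large $N$, and
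$$\{W_i^L<k\le W_i\}\subset\{W_i'\ge1,\ W_i^{2L}<k\}.$$
The same lemmas give
$$|\bar D_i(r)|\le Ce^{-ct}\big(\eta_1(\tau)+L\tau\big)+CN^{-2}\le Cte^{-ct}\big(R_N+N^{-1}\log N\big)+CN^{-2}.$$
Integrating in (3) proves (i).

(ii) Let $\tau_N=C_1N^{-1}\log N$ with $C_1$ large. Put $\tau=\min(\|f\|_\infty\nu_dr^d,\tau_N)$, and take $A$ as in Lemma 8. Lemma 6(a), Lemma 8 and a union bound over the $2L$ short lags give
$$\Big|\int_AD_i(x,r)\,\mu(dx)\Big|\le CL\tau^\theta\log(1/\tau)\le C\tau^\theta\log^2(1/\tau).$$
The complement of $A$ is empty unless $\tau=\tau_N$. In that case it contributes at most $C/N$, by Lemma 6(b) with $\mathcal E=\{X_i\notin A\}$ and the corresponding binomial bound.

Hence $|\bar D_i(r)|\le C\tau^\theta\log^2(1/\tau)$ for all $r$. The range $r\le N$ in (3) then contributes at most $C\tau_N^\theta\log^3N\le CN^{-\theta}\log^4N$. The range $r>N$ contributes at most $C/N$, by (4). ∎

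### F. Balls of equal mass and the trace

Assume the hypotheses of Theorem 3. For $x$ in the interior of the support, let $r_x(p)$ be the radius of the ball of mass $p$ centered at $x$. Let $K_pg(x)$ be the $\mu$-average of $g$ over that ball.

**Lemma 9.** *There is $p_0>0$ such that $\log r_x(p)^d$ is locally absolutely continuous on $(0,p_0]$, with derivative $\omega(x,p)/p$. Here $0\le\omega\le C$, and $\omega(x,p)\to1$ as $p\to0$. The operators $K_p$ are uniformly bounded on $L^2(\mu)$ and converge strongly to the identity as $p\to0$.*

From now on, we evaluate $g_l(x)$, $\gamma_l$, $a_n$ and $u_n(x)$ with $B=B(x,r_x(p))$, and regard them as functions of $x$.

**Lemma 10.** *Uniformly in $p\le p_0$ and $|z|=1/2$,*
$$\|g_l/p\|_{L^1(\mu)}+\|\gamma_l/p^2\|_{L^1(\mu)}\le C\lambda^l.$$
*For fixed $l$ and $z$, both $g_l/p$ and $\gamma_l/p^2$ converge in $L^1(\mu)$, as $p\to0$, to a function $\Theta_l$ that does not depend on $z$. It satisfies $\int\Theta_l\,d\mu=\operatorname{tr}Q^l$. The same holds for the reversed chain, with the same $\Theta_l$.*

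### G. Proof of Theorem 3

Lemmas 1 and 10 give
$$\|u_n-\alpha^n\|_{L^1}\le Cp(1+np)e^{-\kappa np},$$
and likewise for $u_n^*$. With $n=N-i$, write
$$u_nu_i^*-\alpha^N=(u_n-\alpha^n)u_i^*+\alpha^n(u_i^*-\alpha^i).\tag{12}$$
We may assume $n\ge N/2$, since otherwise the two factors can be exchanged. As $|u_i^*|\le1$, (5) yields
$$\int|D_i(x,r_x(p))|\,\mu(dx)\le Cp(1+Np)e^{-\kappa Np/2},\qquad p\le p_0.\tag{13}$$

Both probabilities in $D_i(x,r)$ decrease in $r$. By (13), both have mean at most $Ce^{-cN}$ at $r=r_x(p_0)$. Since $f$ is bounded, $r_x(p_0)$ is bounded away from zero. Together with (4), this shows that the region $r>r_x(p_0)$ contributes $O(e^{-cN})$ to (3).

In the remaining region we change variables to $t=Np$, using Lemma 9:
$$N\Delta_N=\frac1{N+1}\sum_{i=0}^N\int_0^{Np_0}\!\!\int\omega(x,t/N)\,ND_i\big(x,r_x(t/N)\big)\,\mu(dx)\frac{dt}t+O(Ne^{-cN}).\tag{14}$$
By (13), the inner integral divided by $t$ is at most $C(1+t)e^{-\kappa t/2}$ in absolute value. This proves $|\Delta_N|\le C/N$, and it allows dominated convergence in (14).

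Now fix $t$ and $z$, let $p=t/N$, and let $n/N\to\vartheta\in(0,1)$. By (8) and Lemma 10, $\max_{m\le N}|a_m-\alpha^m|\to0$ in $L^1(\mu)$. Also $\alpha^m-e^{-wtm/N}\to0$ uniformly in $m\le N$. Put $\Theta=\sum_l\Theta_l$. Passing to the limit term by term in (7), which Lemma 10 permits, gives
$$N(u_n-\alpha^n)\to e^{-w\vartheta t}(\vartheta w^2t^2-wt)\,\Theta\quad\text{in }L^1(\mu).$$
The same holds for $u_i^*$ with $1-\vartheta$ in place of $\vartheta$. By (12),
$$N(u_nu_i^*-\alpha^N)\to e^{-wt}(w^2t^2-2wt)\,\Theta\quad\text{in }L^1(\mu).$$
By (5) and (6), $ND_i\to(t^2F''(t)+2tF'(t))\Theta$ in $L^1(\mu)$. Therefore (14) gives
$$N\Delta_N\to\int\Theta\,d\mu\int_0^\infty(tF''+2F')\,dt=\Big(\sum_{l\ge1}\operatorname{tr}Q^l\Big)\big[tF'+F\big]_0^\infty=-\sum_{l\ge1}\operatorname{tr}Q^l.$$
Lidskii's theorem gives the second expression in (2). ∎

## IV. Example: Stationary Gaussian Distribution

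Let $\Sigma$ be the $d\times d$ tridiagonal matrix with ones on the diagonal and $b$ next to it. The chain in [6] has invariant law $\mathcal N(0,\Sigma)$ and transitions
$$X_{i+1}\mid X_i\sim\mathcal N\big(\varrho\Sigma^{-1}X_i,\ \Sigma-\varrho^2\Sigma^{-1}\big).$$
We assume that $\varrho\ne0$ and that $|\varrho|$ is less than the smallest eigenvalue of $\Sigma$. In an eigenbasis of $\Sigma$, the coordinates are independent autoregressions with correlations
$$\varrho_m=\frac{\varrho}{1+2b\cos(m\pi/(d+1))},\qquad m=1,\dots,d.$$

For a standardized coordinate with correlation $\varrho_m$, the ratio of the transition density to the invariant density at $y=\operatorname{sign}(\varrho_m)x$ is
$$(1-\varrho_m^2)^{-1/2}\exp\Big(\frac{|\varrho_m|x^2}{1+|\varrho_m|}\Big).$$
This is unbounded, so the chain does not satisfy the mixing condition of [6].

Theorem 3 does apply. By Mehler's formula, $P$ is self-adjoint with eigenvalues $\prod_m\varrho_m^{n_m}$, where $n_1,\dots,n_d\ge0$. Thus $Q$ is trace class with norm $\max_m|\varrho_m|<1$. For every $k$ and every norm,
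$$\lim_{N\to\infty}N\Delta_N=-\sum_{l\ge1}\Big(\prod_{m=1}^d\frac1{1-\varrho_m^l}-1\Big).$$
For the simulated values $b=\varrho=1/4$, the limit is about $-0.421$ when $d=1$ and about $-1.114$ when $d=2$.

For the Euclidean norm and $d\ge3$, the *iid* expansion in [3, Lemma 3] applies to Gaussian densities, and its leading term is of order $N^{-2/d}$. Since $\Delta_N=O(1/N)$, the chain has the same leading term. After an integration by parts, it reads
$$E\hat H_{N+1}-H(f)\sim-\frac{\Gamma(k+2/d)}{d(d+2)\nu_d^{2/d}\,\Gamma(k)}\,N^{-2/d}\int\frac{|\nabla f|^2}{f^{1+2/d}}\,dx .$$
So for $d\ge3$ the exact exponent in this example is $2/d$, compared with the formal prediction $1/(d+1)$ in [6].

Exponential mixing does not explain this good behavior. By Theorem 1, the same Gaussian density is invariant for a uniformly ergodic chain on which the estimator has mean $-\infty$ for all large $N$. What the autoregression has in addition is a summable sequence of singular values.

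## Appendix: Proofs of Lemmas

### A. Proof for Section III-A

*Proof (Lemma 1).* We have $\kappa\le\frac34(1-\lambda)<-\log\lambda$, so $\lambda e^\kappa<1$. Also $|\alpha|\le1-p/2$.

For $a_n$ we use the usual norm estimate for walks on expanders [14]. Let $V_0$ be multiplication by $1-\frac12\mathbf 1_B$. For $g\in L^2(\mu)$,
$$\|PV_0g\|_2^2\le\lambda^2\|V_0g\|_2^2+(1-\lambda^2)\Big|\int V_0g\,d\mu\Big|^2\le\Big(1-\tfrac34(1-\lambda^2)p\Big)\|g\|_2^2.$$
Hence $|a_n|\le\int(PV_0)^n1\,d\mu\le e^{-\kappa np}$.

Since $a_n=\int Vu_{n-1}\,d\mu$, we have
$$u_n-a_n=QVu_{n-1}=-wa_{n-1}Q\mathbf 1_B+QV(u_{n-1}-a_{n-1}).$$
Iterating gives the first identity in (7). Next,
$$a_{n+1}=\alpha a_n-w\int_B(u_n-a_n)\,d\mu=\alpha a_n+w^2\sum_{l\le n}a_{n-l}\gamma_l.$$
Solving this recursion gives the second identity in (7), and with it the first inequality in (8).

Finally, $\|g_l\|_2\le\lambda^l\sqrt p$ and $g_l=Q^l\mathbf 1_B-w\sum_{m=1}^{l-1}Q^m(\mathbf 1_Bg_{l-m})$. Therefore
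$$|\gamma_l|\le\tfrac32\,p\sum_{m=1}^l\lambda^{l-m}\|\mathbf 1_BQ^m\mathbf 1_B\|_{\rm op}.$$
Multiplying by $e^{\kappa l}$ and summing over $l$ gives the second inequality in (8). ∎

### B. Proofs for Section III-B

*Proof (Lemma 2).* The kernel $h$ is symmetric, integrates to zero in each variable, and is at least $-1$. For $x,y\in\mathbb I$ we have $\delta f_*^2\le\frac12f(x)f(y)$. Thus (9) is a reversible Markov kernel with $P(x,\cdot)\ge\mu/2$.

On $L^2(\mathbb I,dx)$, the kernel $h_m$ is conditional expectation given the cubes of side $2^{-m}$. So $h=\sum_{m\ge1}\sigma_m(h_m-h_{m-1})$ has eigenvalue $\sigma_m$ with multiplicity $2^{md}-2^{(m-1)d}$. It follows that $s_j(h)\le s_j$. The operator $Q$ is unitarily equivalent to $\delta f_*^2f^{-1/2}hf^{-1/2}$, so $s_j(Q)\le4\delta s_j(h)\le s_j$.

For the last claim, $\xi_N\ge\xi(1/N)/2$, and
$$N\xi(1/N)=\sum_{j\le N}\ \sum_{m\ge1:\,2^{md}\ge j}\pi_m\ge\sum_{j\le N}s_{2^dj}\ge c\sum_{j\le N}s_j.$$
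The final step uses monotonicity and $s_{2^d}>0$. ∎

*Proof (Lemma 3).* If $B$ misses $\mathbb I$, then every $g_l$ vanishes and $D_i=0$. Otherwise $|Np-t|\le\epsilon t$.

Write $\xi=\xi(r^d)\le1$. The operator $QV$ has norm at most $C\delta$ on bounded functions. By (10), for balls of any radius,
$$\|g_l\|_\infty\le(C\delta)^l\xi,\qquad|\gamma_l|\le p(C\delta)^l\xi.\tag{15}$$
For small $\delta$, (8) then gives
$$|a_n-\alpha^n|\le Cnp\,\delta\xi\,e^{-\kappa np}.\tag{16}$$

In both identities of (7), we bound the terms with $l\ge2$ by (15). In the terms with $l=1$, we replace each $a_m$ by $\alpha^m$, using (16). We then replace $\alpha^{n-1}$ by $\alpha^n$, and $(n-1)\alpha^{n-2}$ by $n\alpha^n$. For $n\ge1$, this gives
$$u_n(x)=\alpha^n\big(1-wg_1(x)+w^2n\gamma_1\big)+O\big((1+np)^2e^{-\kappa np}\delta(\delta+p)\xi\big).$$

By reversibility, $u_i^*=u_i$. For $0<i<N$, multiplying the two expansions gives
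$$u_{N-i}(x)u_i(x)-\alpha^N=\alpha^N\big(-2wg_1(x)+w^2N\gamma_1\big)+O\big(e^{-ct}\delta(\delta+p)\xi\big).$$
Since $|\alpha^N-e^{-wNp}|\le CNp^2e^{-Np/2}$, we may replace $\alpha^N$ by $e^{-wNp}$ on the right. Now apply (5) and (6). For $i\in\{0,N\}$, the bound follows from the expansion of $u_N$ alone. ∎

*Proof (Lemma 4).* We have
$$g_1(x)f(x)=\delta f_*^2\int_Bh(x,y)\,dy,\qquad\gamma_1=\delta f_*^2\iint_{B\times B}h.$$
Only those $x$ for which $B$ meets $\mathbb I$ contribute. For them, $|Np-t|\le\epsilon t$ and $|f(x)-f_*|\le\epsilon f_*$. By (10),
$$\int\!dx\int_B|h(x,y)|\,dy\le C_0\xi(r^d),\qquad\int\!dx\iint_{B\times B}|h|\le C_0r^d\xi(r^d).$$
In $\mathcal L(r)$, replace $Np$ by $t$, and in the second term replace $\mu(dx)$ by $f_*dx$. The change is at most $C_0\epsilon\delta f_*^2\,t(1+t)e^{-t/4}\xi(r^d)$. Its integral against $dt/t$ is at most
$$C_0\epsilon\delta f_*^2\xi_N.\tag{17}$$

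To evaluate what remains, put
$$\bar h_m(u)=\int h_m(x,x+u)\,dx=2^{md}\prod_{a=1}^d(1-2^m|u_a|)_+.$$
Let $U,U'$ be independent and uniform on the unit ball, and define
$$e_m(t)=E\bar h_m(rU),\qquad\tilde e_m(t)=E\bar h_m\big(r(U-U')\big).$$
We may extend the range of integration to $r>1$ at a cost of $O(e^{-cN})$. With $t_0=\delta^2\le1/64$, the modified integral is then
$$\frac{\delta f_*}N\sum_{m\ge1}\pi_m(I_m-I_0),\qquad I_m=\int_{t_0}^\infty\big(2F'e_m+tF''\tilde e_m\big)\,dt.\tag{18}$$

The function $\bar h_m$ is even and log-concave, so $e_m$ and $\tilde e_m$ are nonincreasing. Anderson's inequality [15] says that the integral of such a function over a translate of a symmetric convex set is largest when the set is centered. Hence $0\le\tilde e_m\le e_m$.

Now $-F'$ is the $\Gamma(k,1)$ density, which is at most one. The function $(tF')'$ is negative for $t<k$ and positive for $t>k$. Therefore
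$$2F'e_m+tF''\tilde e_m=F'(2e_m-\tilde e_m)+(tF')'\tilde e_m\le F'e_m+(tF')'\tilde e_m(k).$$
The $\Gamma(k,1)$ law gives mass at least $1/2$ to $(0,k)$, and $\int_{t_0}^\infty(tF')'\,dt\le t_0$. Thus
$$I_m\le-(\tfrac12-2t_0)e_m(k)\le-c_0\min(2^{md},Nf_*).$$
The last step holds because $\bar h_m\ge2^{(m-1)d}$ on $[-2^{-m-1},2^{-m-1}]^d$.

For fixed $m\ge0$, dominated convergence gives $I_m\to-2^{md}\big(F(t_0)+t_0F'(t_0)\big)$ as $N\to\infty$. The factor in parentheses lies in $[1/2,1]$. We use the previous bound for all sufficiently large $m$, and this limit for the finitely many others. After decreasing $c_0$, we obtain, for large $N$,
$$I_m-I_0\le-c_0\min(2^{md},Nf_*)\quad\text{for all }m\ge1.$$
So (18) is at most $-c_0\delta f_*^2\xi_N$. Choosing $\epsilon\le c_0/(2C_0)$ in (17) completes the proof. ∎

*Proof (Lemma 5).* Let $t\le\delta^2$. We may assume that $B$ meets $\mathbb I$, so that $Np\le2t\le1/2$.

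Write $P=\frac12\mu+\frac12P'$. Generate the chain forward and backward from $X_i=x$, choosing between $\mu$ and $P'$ by fair coin tosses. Let $T_+$ and $T_-$ be the numbers of $P'$-steps before the first $\mu$-step in the two directions. Each has mean one. Let $Y$ count the terms of $W_i$ that arise from these initial steps, and let $Z=W_i-Y$.

Given $T_+$ and $T_-$, the variable $Z$ is independent of $Y$. Its generating function is $a_na_{n'}$, with $0\le N-n-n'\le T_++T_-$. By (16), its conditional probability of being less than $k$ is at most
$$\Pr(\operatorname{Bin}(N,p)<k)+CNp\,\xi(r^d)+C(T_++T_-)p.$$
Its conditional probability of being zero is at least $1-Np\ge1/2$. The event $\{Y\ge k,Z=0\}$ is contained in $\{Z<k\}$ and is disjoint from $\{W_i<k\}$. Using $\xi_N\ge c/N$, we get
$$D_i(x,r)\le Ct\xi_N-\tfrac12\Pr(Y\ge k\mid X_i=x).$$

Let $m\ge1$ be the first level at which dyadic cubes have diameter less than $r$. Then $2^{md}\le CN/t$. For $y\in\mathbb I$,
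$$P'(y,dy')\ge\frac{2\delta f_*^2}{f(y)}\sum_{l\ge1}\pi_lh_l(y,y')\,dy'.$$
So a $P'$-step stays in its level-$m$ cube with probability at least $c\delta\sigma_m$. For $x\in\mathbb I$ and $i\le N-k$, it follows that $\Pr(Y\ge k\mid X_i=x)\ge(c\delta\sigma_m)^k$. Integrating over $x$ proves the first claim.

Now let $r>1$. If $B$ misses $\mathbb I$, then $D_i=0$. Otherwise $B$ contains a ball of radius $1/2$ within distance one of $\mathbb I$, so $p\ge c$. By (7) and (15), $|u_n|\le Ce^{-\kappa np}$. The second claim follows from (5). ∎

### C. Proofs for Section III-D

*Proof (Lemma 6).* Given $X_i$, the parts of the chain after time $i+L$ and before time $i-L$ are independent. Replace them by independent stationary chains. This changes the conditional law by a total variation distance whose mean is at most $2\beta(L)$.

After the replacement, $W_i^L$ has generating function $a_na_{n'}$ with $N-2L\le n+n'\le N$. Lemma 1 gives
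$$|a_na_{n'}-\alpha^N|\le Ce^{-\kappa(N-2L)p}\big(Np\,\zeta(B)+Lp\big).$$
This proves (a), and a union bound proves (c).

For (b), condition on the $X_j$ with $|j-i|\le L$, and make the same replacement for $|j-i|>2L$. Then use $|a_na_{n'}|\le e^{-\kappa(N-4L)p}$ for the first inequality and a union bound for the second. ∎

In the next two proofs, we partition $\mathbb R^d$ into congruent cubes $G$ of diameter $r/2$. Let $\tilde G$ be the $r$-neighborhood of $G$. The sets $\tilde G$ split into a bounded number of families, each consisting of disjoint sets.

*Proof (Lemma 7).* For disjoint sets $A_1,\dots,A_J$, a bounded operator $T$ and $q\ge1$,
$$\sum_{j\le J}\|\mathbf 1_{A_j}T\mathbf 1_{A_j}\|_{\rm op}^q\le\sum_{j\le J}s_j(T)^q.\tag{19}$$
To see this, choose unit vectors $\phi_j,\psi_j$ supported in $A_j$. The matrix $(\langle\phi_j,T\psi_{j'}\rangle)$ has singular values no larger than those of $T$. The $\ell^q$ norm of its diagonal is at most the $\ell^q$ norm of its singular values. Taking the supremum over the vectors gives (19).

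At most $C/\tau$ cubes meet the body, and $\mu(\tilde G)\le C\tau$. Also $s_j(Q^l)\le\lambda^{l-1}s_j$. By (19) and Minkowski's inequality in $l$, summing over these cubes,
$$\sum_G\mu(\tilde G)\zeta(\tilde G)^q\le C\eta_q(\tau).$$
Since $\zeta(B(x,r))\le\zeta(\tilde G)$ for $x\in G$, the first claim follows.

If $X_i\in G$ and $W_i'\ge q$, then the chain lies in $\tilde G$ at $q+1$ times that include $i$, with consecutive gaps $l_1,\dots,l_q\le L$. For given times, this has probability at most
$$\mu(\tilde G)\prod_{m=1}^q\|\mathbf 1_{\tilde G}P^{l_m}\mathbf 1_{\tilde G}\|_{\rm op}\le\mu(\tilde G)\prod_{m=1}^q\big(\mu(\tilde G)+\|\mathbf 1_{\tilde G}Q^{l_m}\mathbf 1_{\tilde G}\|_{\rm op}\big).$$
Summing over the gaps, the position of $i$ and the cubes gives
$$\Pr(W_i'\ge q)\le(q+1)\sum_G\mu(\tilde G)\big(L\mu(\tilde G)+\zeta(\tilde G)\big)^q,$$
which proves the second claim. ∎

*Proof (Lemma 8).* Every cube that meets $A$ has mass at most $\tau$. Hence
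$$\mu(A\cap B(y,r))\le C\tau\quad\text{for all }y.\tag{20}$$
For $l\ge1$, let $\phi_j,\psi_j$ be singular vectors of $Q^l$, and let $J=\lceil1/\tau\rceil$. Then
$$\|\mathbf 1_BQ^l\mathbf 1_B\|_{\rm op}\le\sum_{j\le J}s_j(Q^l)\|\mathbf 1_B\phi_j\|_2\|\mathbf 1_B\psi_j\|_2+s_{J+1}(Q^l).$$
By (20), $\int_A\|\mathbf 1_{B(x,r)}\phi\|_2^2\,\mu(dx)\le C\tau$ for every unit vector $\phi$. The Cauchy–Schwarz inequality and summation over $l$ give
$$\int_A\zeta(B(x,r))\,\mu(dx)\le C\Big(\tau\sum_{j\le J}j^{-\theta}+J^{-\theta}\Big)\le C\tau^\theta\log(1/\tau).$$

For the probability we may take $l\ge1$, since $Q^*$ has the same singular values as $Q$. We choose an integral operator $K$ on $L^2(\mu)$ in one of two ways.

- If $\theta>1/2$, let $K(x,y)=\mathbf 1_A(x)\mathbf 1\{\|x-y\|<r\}$. Its squared Hilbert–Schmidt norm is at most $\tau$. By (20) and Schur's test, $\|K\|_{\rm op}\le C\tau$. So $s_j(K)\le C\min(\tau,\sqrt{\tau/j})$. In this case $Q^l$ is Hilbert–Schmidt too.
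- If $\theta\le1/2$, let $K(x,y)=\sum_G\mathbf 1_{A\cap G}(x)\mathbf 1_{\tilde G}(y)$. Its squared Hilbert–Schmidt norm is at most $C\tau$. Its trace norm is at most $\sum_G\sqrt{\mu(G)\mu(\tilde G)}\le C$. So $s_j(K)\le C\min(\sqrt{\tau/j},1/j)$.

In both cases, the probability is at most
$$EK(X_0,X_l)=\iint K\,d\mu\,d\mu+\operatorname{tr}(K^*Q^l)\le C\tau+C\sum_js_j(K)j^{-\theta}.$$
Splitting the sum at $j=J$ bounds this by $C\tau^\theta\log(1/\tau)$. ∎

### D. Proofs for Section III-F

*Proof (Lemma 9).* Let $m(r)=\mu(B(x,r))$, and define $m_0(r)$ in the same way from $f_0$. In polar coordinates, $m'(r)$ is $d\nu_dr^{d-1}$ times an average of $f$ over the sphere of radius $r$. We have $\omega=d\cdot m/(rm')$. Since $f$ is continuous and positive near $x$, $\omega\to1$ as $r\to0$.

Latała's theorem [16] gives an absolute constant $C_*\ge1$ with the following property. If $\mu_0$ is a log-concave probability measure, $S$ is a symmetric convex set with $\mu_0(S)\le1/2$, and $0\le\varepsilon\le1$, then $\mu_0(\varepsilon S)\le C_*\varepsilon\mu_0(S)$.

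Applied to a translate of $f_0$, it shows that $m_0(2C_*r)\ge2m_0(r)$ whenever $m_0(r)\le1/4$. The function $\log m_0$ is concave, by log-concavity of the measure. So in this range $rm_0'(r)\ge c\,m_0(r)$ almost everywhere.

We have $m\le(\sup\varphi)m_0$ and $m'\ge(\inf\varphi)m_0'$. Hence $\omega\le C$ for $p\le p_0=\frac14\inf\varphi$. The lower bound on $m'$ also makes $r_x$ locally Lipschitz on $(0,p_0]$.

For $K_p$ we use Stone's cone argument [17]. Fix $y$. Cover $\mathbb R^d\setminus\{y\}$ by a bounded number of cones with apex $y$, each generated by a set of unit vectors of diameter less than one. If $x,x'$ lie in one cone and $\|x'-y\|\le\|x-y\|$, then $\|x'-x\|<\|x-y\|$. It follows that in each cone, the set of $x$ with $y\in B(x,r_x(p))$ has mass at most $p$.

Jensen's inequality and Fubini's theorem now give $\|K_pg\|_2^2\le C\|g\|_2^2$. For bounded continuous $g$, we have $K_pg\to g$ by bounded convergence. Strong convergence follows by density. ∎

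*Proof (Lemma 10).* We recover the trace by local averaging, an idea due to Brislawn [18]. Write $\mathsf s_j=s_j(Q)$ and
$$Qg=\sum_j\mathsf s_j\langle\psi_j,g\rangle\phi_j,$$
with real orthonormal systems $(\phi_j)$ and $(\psi_j)$. Here $\langle\cdot,\cdot\rangle$ is the bilinear pairing on $L^2(\mu)$.

For $l=1$,
$$\frac{g_1}p=\sum_j\mathsf s_j\phi_j\,K_p\psi_j,\qquad\frac{\gamma_1}{p^2}=\sum_j\mathsf s_j\,K_p\phi_j\,K_p\psi_j.$$
By Lemma 9, both have $L^1$ norm at most $C\sum_j\mathsf s_j$. Both converge in $L^1$ to $\Theta_1=\sum_j\mathsf s_j\phi_j\psi_j$, whose integral is $\operatorname{tr}Q$.

For $l\ge2$, define elements of $L^2(\mu)$ by
$$y_x=\sum_j\mathsf s_j\psi_j(x)\phi_j,\qquad y_x^*=\sum_j\mathsf s_j\phi_j(x)\psi_j.$$
Outside one null set of $x$, we have $Q(x,\cdot)=y_x^*\,\mu$. Put $y_{x,p}=Q\mathbf 1_B/p$ and $y^*_{x,p}=Q^*\mathbf 1_B/p$. By Lemma 9,
$$\int\|y_{x,p}\|_2^2\,\mu(dx)\le C\sum_j\mathsf s_j^2,\qquad\int\|y_{x,p}-y_x\|_2^2\,\mu(dx)=\sum_j\mathsf s_j^2\|K_p\psi_j-\psi_j\|_2^2\to0.$$
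The same holds for the starred vectors.

With $T=V(QV)^{l-2}$, we have
$$\frac{g_l(x)}p=\langle y_x^*,Ty_{x,p}\rangle,\qquad\frac{\gamma_l}{p^2}=\langle y_{x,p}^*,Ty_{x,p}\rangle.$$
Here $\|T\|_{\rm op}\le\lambda^{l-2}$. For each $x$, $T\to Q^{l-2}$ strongly as $p\to0$, because $\mu(B)\to0$. The Cauchy–Schwarz inequality gives the stated bounds. Together with dominated convergence, it also gives convergence in $L^1$ to
$$\Theta_l(x)=\langle y_x^*,Q^{l-2}y_x\rangle.$$
Expanding the two series shows that $\int\Theta_l\,d\mu=\operatorname{tr}Q^l$.

Reversing time exchanges $\phi_j$ with $\psi_j$ and $Q$ with $Q^*$. This leaves every $\Theta_l$ unchanged. ∎
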